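\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\pin}{p^{\mathrm{in}}}
\newcommand{\convp}{\stackrel{p}{\rightarrow}}

\title{A Short Proof of Neural Tangent Kernel Invariance\\ for Deep Narrow Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Choi, Ryu, and No (2022) showed that the scaled neural tangent kernel of a suitably initialized ReLU network of fixed width stays constant during training as the depth $L$ tends to infinity. Their proof uses three successive Lyapunov analyses and an argument that no neuron changes sign. We give a short, self-contained proof that needs none of these. Near initialization, the network is exactly a linear readout of its own activations, so one estimate on the forward pass controls its Jacobian. The proof covers both the multilayer perceptron (MLP) and the convolutional neural network (CNN). It also weakens the condition on the initialization scale from $C_L/L^2\to\infty$ to $C_L\to\infty$.
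\end{abstract}

\section{Introduction}

When the neural tangent kernel (NTK) of a network stays constant during training, gradient flow reduces to a kernel method and its outcome can be computed. \citet{JGH} established this constancy for infinitely wide networks. \citet{LCRN} established it for ReLU networks of fixed width and infinite depth, under a special initialization.

The known proof for deep networks, however, is long. It follows the products of layer Jacobians over all intervals of layers, bounds their variation with a nonlinear Gr\"onwall inequality, and has to keep every neuron away from the kink of the ReLU. This makes it hard to see why the kernel is constant, and which hypotheses matter.

In this work, we derive the theorem from two elementary lemmas and an exit-time argument. The reason for the constancy is an identity: near initialization, the output equals a block of the parameter displacement multiplied by the vector of all activations.

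\subsection{Prior works}

The architectures, the initializations, and Theorems~\ref{thm:1}--\ref{thm:6} in their original form are due to \citet{LCRN}, whose numbering we keep. Their main result is the invariance theorem (Theorem~\ref{thm:2}, and Theorem~\ref{thm:5} for the CNN), and we know of no other proof of it. Their initialization comes from the register model of \citet{KL}, in which some neurons carry the input and others accumulate the output. Our identity uses the same accumulation, applied to arbitrary small perturbations of all parameters.

The closest method is that of \citet{EMWW}, who showed that a deep network of fixed width with skip connections trains like a random feature model. They prove forward and backward stability near initialization, and then show that training stays there. We follow this order of argument. Their result does not cover the present networks, whose identity connections are trainable and pass through ReLUs. More recently, \citet{Chizat} and \citet{CCM} obtained quantitative large-depth limits for the training of residual networks.

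The exit-time argument is standard in the analysis of lazy training \citep{DZPS,COB}. The general theorems of \citet{COB} assume a locally Lipschitz Jacobian, and applying them to growing depth would require the depth-uniform estimates that are the issue here. For wide ReLU networks, \citet{ALS} express differences of activations through a linear recursion, as we also do, and then count sign changes. \citet{Nguyen} avoids such counting by following only the last hidden layer, which suffices for convergence of the loss without controlling the full NTK.

\subsection{Contribution}

Our contribution is the proof. Lemma~\ref{lem:stable} bounds the propagation of a perturbation through the forward pass. Lemma~\ref{lem:jac} combines this bound with the readout identity to control the Jacobian on a Euclidean ball around the initialization. Both lemmas are deterministic and use only the triangle and Cauchy--Schwarz inequalities. The complete proof of the main theorem consists of Appendices~\ref{app:prelim} and~\ref{app:jac}--\ref{app:thm2}. It involves no Lyapunov function, Gr\"onwall inequality, backward pass, or control of sign changes of the random neurons. The CNN is an MLP with tied weights, so the same two lemmas apply to it.

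The proof also gives more. The kernel moves by $O(1/C_L)$ in probability, and the hypothesis $C_L/L^2\to\infty$ becomes $C_L\to\infty$, which is necessary for the stated limit. We also correct constants in the printed formulas for the two limiting kernels; see the comments after Theorems~\ref{thm:1} and~\ref{thm:4}.

\section{Preliminaries and notation}

The norm $\|\cdot\|$ is Euclidean on vectors and is the operator norm on matrices. The ReLU is $\sigma$, and $\one$ is a vector or image of ones. Inputs belong to $\R^{\din}_+$, the set of vectors with positive entries. Random variables $Z_L$ are \emph{stochastically bounded} if for each $\epsilon>0$ there is a $K$ such that $\Pr[|Z_L|>K]\le\epsilon$ for all large $L$. Convergence in probability as $L\to\infty$ is written $\convp$.

\paragraph{Kernel gradient flow.}
Fix training inputs $x_1,\dots,x_N$ with empirical distribution $\pin$. Set $\langle f,g\rangle_{\pin}=\E_{x\sim\pin}[f(x)^\top g(x)]$, with associated seminorm $\|\cdot\|_{\pin}$. The loss $\mathcal L$ is any functional whose derivative at $f$ has the form $\langle\delta|_f,\cdot\rangle_{\pin}$. For the quadratic loss $\frac12\|f-f^\star\|_{\pin}^2$, one has $\delta|_f=f-f^\star$. The kernel gradient flow of a matrix-valued kernel $\Theta$ is
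\[
\partial_t f_t(x)=-\E_{x'\sim\pin}\big[\Theta(x,x')\,\delta|_{f_t}(x')\big].
\]

\paragraph{Parameter vectors.}
A parameter vector $\xi=(\xi^1,\dots,\xi^L)$ is a list of matrices, one per layer, and $\|\xi\|$ is the Euclidean norm of all their entries. For vectors $a^l$ of matching sizes, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\sum_l\|\xi^l a^l\|\le\|\xi\|\Big(\sum_l\|a^l\|^2\Big)^{1/2}.
\end{equation}

\section{NTK invariance for infinitely deep MLP}

The MLP of depth $L\ge3$ is given by
\[
h^0=x,\qquad z^l=W^lh^{l-1}+b^l\ \ (1\le l\le L),\qquad h^l=\sigma(z^l)\ \ (1\le l<L),\qquad f_\theta(x)=z^L\in\R^{\dout}.
\]
Each hidden layer consists of three blocks, of sizes $\din$, $m$, and $\dout$. In this section $m=1$. We put $\theta^l=[\,W^l\ \ b^l\,]$ and $\bar h^l=(h^l,1)$, so that $z^l=\theta^l\bar h^{l-1}$. A subscript $0$ marks a value at initialization, and $\Delta=\theta-\theta_0$.

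\subsection{Initialization}

Following \citet{LCRN}, take a scale $C_L>0$ and set, for $2\le l<L$,
\begin{equation}\label{eq:init}
\begin{aligned}
W_0^1&=\begin{bmatrix}C_LI\\u^1\\0\end{bmatrix},&
W_0^l&=\begin{bmatrix}I&0&0\\u^l&0&0\\0&0&I\end{bmatrix},&
W_0^L&=\begin{bmatrix}0&0&I\end{bmatrix},\\
b_0^1&=\begin{bmatrix}0\\v^1\\C_L\one\end{bmatrix},&
b_0^l&=\begin{bmatrix}0\\v^l\\0\end{bmatrix},&
b_0^L&=-C_L\one .
\end{aligned}
\end{equation}
For $1\le l<L$, the entries of $u^l$ have law $\mathcal N(0,\rho^2/\din)$ and $v^l$ has law $\mathcal N(0,C_L^2\beta^2)$. All these variables are independent, and $\rho,\beta>0$ are fixed. \emph{All theorems below assume that $C_L\to\infty$.} This includes the original condition $C_L/L^2\to\infty$.

\subsection{Gradient flow and scaled NTK}

The Jacobian $J_\theta(x)=\partial_\theta f_\theta(x)$ is computed by the chain rule. In a direction $\xi$, it is $J_\theta(x)\xi=\partial_\xi z^L$, where
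\begin{equation}\label{eq:chain}
\partial_\xi h^0=0,\qquad
\partial_\xi z^l=W^l\partial_\xi h^{l-1}+\xi^l\bar h^{l-1},\qquad
\partial_\xi h^l=\operatorname{diag}(\dot\sigma(z^l))\,\partial_\xi z^l .
\end{equation}
Any value in $[0,1]$ may be used for $\dot\sigma(0)$, and it may depend on the neuron, the input, and the time.

All weights and biases are trained, with learning rate $1/(LC_L^2)$. Thus $\theta(t)$ is any absolutely continuous curve with $\theta(0)=\theta_0$ that satisfies, for almost every $t$,
\begin{equation}\label{eq:flow}
\partial_t\theta=-\frac1{LC_L^2}\,\E_{x\sim\pin}\big[J_{\theta(t)}(x)^\top\delta_t(x)\big],\qquad \delta_t=\delta|_{f_{\theta(t)}}.
\end{equation}
The corresponding scaled NTK is
\begin{equation}\label{eq:ntk}
\tilde\Theta^L_t(x,x')=\frac1{LC_L^2}\,J_{\theta(t)}(x)J_{\theta(t)}(x')^\top .
\end{equation}

\subsection{Convergence in infinite-depth limit}

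The first theorem identifies the limiting kernel. Let $g$ be the centered Gaussian process with covariance $\rho^2x^\top x'/\din+\beta^2$.

\begin{theorem}[Initial kernel]\label{thm:1}
Every pair $x,x'\in\R_+^{\din}$ satisfies
\[
\tilde\Theta^L_0(x,x')\convp\tilde\Theta^\infty(x,x'):=\Big(x^\top x'+\dout+\E\big[\sigma(g(x))\sigma(g(x'))\big]\Big)I_{\dout}.
\]
\end{theorem}

\citet{LCRN} print $1$ in place of the summand $\dout$, which is correct for scalar outputs. In general this term is the squared norm of $\one\in\R^{\dout}$; see \eqref{eq:h0} and \eqref{eq:gram}.

The main theorem says that training does not change this limit.

\begin{theorem}[Invariance of the kernel]\label{thm:2}
Fix $T>0$ and $x,x'\in\R^{\din}_+$. If $\int_0^T\|\delta_t\|_{\pin}\,dt$ is stochastically bounded, then so is
\[
C_L\sup_{t\in[0,T]}\big\|\tilde\Theta^L_t(x,x')-\tilde\Theta^L_0(x,x')\big\| ,
\]
and consequently
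\[
\sup_{t\in[0,T]}\big\|\tilde\Theta^L_t(x,x')-\tilde\Theta^\infty(x,x')\big\|\convp0 .
\]
\end{theorem}

The quadratic loss always satisfies the hypothesis (Appendix~\ref{app:quad}), and its limiting flow can be solved. Since $\tilde\Theta^\infty$ is a multiple of the identity, the output coordinates decouple, and we state the result for $\dout=1$. Let $G$ be the matrix $(\tilde\Theta^\infty(x_i,x_j))_{i,j}$, let $k(x)$ be the row $(\tilde\Theta^\infty(x,x_i))_i$, and let $y^\star$ be the column $(f^\star(x_i))_i$.

\begin{theorem}[Kernel regression]\label{thm:3}
Assume that $G$ is positive definite. For the quadratic loss, the kernel gradient flow $f_t$ of $\tilde\Theta^\infty$ started at $0$ satisfies $\lim_{t\to\infty}f_t(x)=k(x)G^{-1}y^\star$ at every $x\in\R_+^{\din}$.
\end{theorem}

\subsection{Proof outline}

Stack all activations into one column, and collect the rows of a parameter vector that feed the last block:
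\begin{equation}\label{eq:HA}
H=H_\theta(x)=(\bar h^0,\dots,\bar h^{L-1}),\qquad A(\xi)=[\,Q\xi^1\ \cdots\ Q\xi^L\,].
\end{equation}
Here $Q$ extracts the last $\dout$ rows of a vector or matrix, so it is the identity on the output layer. Note that $\|A(\xi)\|\le\|\xi\|$.

The neurons of the last block start at height $C_L$. While they remain positive, their ReLUs act as the identity, and the contributions of the layers add up. This gives the exact formulas
\begin{equation}\label{eq:readout}
f_\theta(x)=A(\Delta)H,\qquad\qquad J_\theta(x)\xi=A(\xi)H+A(\Delta)\,\partial_\xi H .
\end{equation}
The derivative $\partial_\xi H$ can jump when a neuron changes sign. But it is multiplied by the small matrix $A(\Delta)$, so we only need to bound its size. It therefore suffices to bound $H-H_0$ and $\partial_\xi H$. These obey the same recursive inequality, and one lemma handles both.

The outcome is that the relative change of the Jacobian is $O(\sqrt L\,\|\Delta\|)$. Under \eqref{eq:flow}, the quantity $\sqrt L\,\|\Delta\|$ stays of order $1/C_L$, and Theorem~\ref{thm:2} follows.

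\section{NTK invariance for infinitely deep CNN}

The input is now an image $x\in\R_+^{d\times d}$. A $3\times3$ filter $w$ acts on an image $y$ by $(w*y)_p=\sum_a w_a y_{p+a}$. Here $p\in\{1,\dots,d\}^2$, the offset $a$ ranges over $\{-1,0,1\}^2$, and pixels outside the image are $0$.

The CNN has $L$ convolutional layers, with one filter per pair of input and output channels and one scalar bias per output channel. The first $L-1$ layers have three channels and are followed by ReLUs. The last layer has one channel $z^L$, and the output is its pixel average $S(z^L)$. Training and the scaled NTK are defined by \eqref{eq:flow} and \eqref{eq:ntk}, using the Jacobian of this output with respect to the filters and biases.

\subsection{Initialization}

The initialization is \eqref{eq:init}, with each block read as a channel. The matrix $I$ becomes the identity filter, and $u^l$ becomes a filter with independent $\mathcal N(0,\rho^2)$ entries. The bias $v^l\sim\mathcal N(0,C_L^2\beta^2)$ is shared by all pixels of the middle channel.

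\subsection{Convergence in infinite-depth limit}

For images $y,y'$, define
\[
S_a(y)=\frac1{d^2}\sum_p y_{p+a},\qquad \kappa(y,y')=\sum_aS_a(y)S_a(y').
\]
In this section $g(x)=u*x+v\one$, where $u$ is distributed as $u^l$ and $v\sim\mathcal N(0,\beta^2)$ is independent of $u$.

\begin{theorem}[Initial kernel]\label{thm:4}
For the CNN, every pair $x,x'\in\R_+^{d\times d}$ satisfies
\[
\tilde\Theta^L_0(x,x')\convp\tilde\Theta^\infty(x,x'):=\kappa(x,x')+\kappa(\one,\one)+\E\big[\kappa\big(\sigma(g(x)),\sigma(g(x'))\big)\big].
\]
\end{theorem}

Our $\tilde\Theta^L_t$ is the average of the $d^4$ entries of the scaled NTK of $z^L$, which \citet{LCRN} denote by $S(\tilde\Theta^L_t)$. Their formula for the limit has normalizing factors $1/d^2$ and $d^2$ where the calculation in Appendix~\ref{app:cnn} gives $1/d^4$ and $d^4$. This has no bearing on invariance.

\begin{theorem}[Invariance of the kernel]\label{thm:5}
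Theorem~\ref{thm:2} holds for the CNN, with $x,x'\in\R_+^{d\times d}$ and with the kernel $\tilde\Theta^\infty$ of Theorem~\ref{thm:4}.
\end{theorem}

\begin{theorem}[Kernel regression]\label{thm:6}
Theorem~\ref{thm:3} holds on $\R_+^{d\times d}$ for the kernel $\tilde\Theta^\infty$ of Theorem~\ref{thm:4}.
\end{theorem}

\section{Conclusion}

The NTK invariance theorem of \citet{LCRN} follows from a readout identity and one stability estimate for the forward pass. The scale $C_L$ may diverge arbitrarily slowly, so the theorem now includes the scaling $C_L=L/1000$ of their deepest experiments. Like the original, our proof depends on the block structure of the initialization, and it says nothing about feature learning.

\appendix

\section{Preliminaries}\label{app:prelim}

Lemmas~\ref{lem:stable} and~\ref{lem:jac} are deterministic. They hold for any block size $m$ and any $u^l\in\R^{m\times\din}$ and $v^l\in\R^m$ in \eqref{eq:init}.

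Let $P$ be the coordinate projection that sets the middle block to zero. For $2\le l<L$, we read from \eqref{eq:init} that
\begin{equation}\label{eq:P}
PW_0^l=P,\qquad W_0^lP=W_0^l,\qquad \|W_0^l\|\ge1 .
\end{equation}
Define
\[
M=\Big(1+\sum_{l=2}^{L-1}\|W_0^l\|^2\Big)^{1/2}.
\]

\begin{lemma}[Forward stability]\label{lem:stable}
Assume $M\|\Delta\|\le\frac12$. Let vectors $y^l,e^l$ satisfy $y^0=0$ and, entrywise, $|y^l|\le|W^ly^{l-1}+e^l|$ for $1\le l<L$. Then
\[
Y:=\Big(\sum_{l=1}^{L-1}\|y^l\|^2\Big)^{1/2}\le2M\sum_{l=1}^{L-1}\|e^l\| .
\]
\end{lemma}

\begin{proof}
Put $q^l=(W^l-W_0^l)y^{l-1}+e^l$ and $s_l=\sum_{j=1}^l\|q^j\|$. Then $|y^l|\le|W_0^ly^{l-1}+q^l|$ entrywise, and in particular $\|y^1\|\le s_1$. For $l\ge2$, the first relation in \eqref{eq:P} gives $\|Py^l\|\le\|Py^{l-1}\|+\|q^l\|$, so $\|Py^l\|\le s_l$ for all $l$. The other two relations now give
\[
\|y^l\|\le\|W_0^l\|\,\|Py^{l-1}\|+\|q^l\|\le\|W_0^l\|\,s_l\qquad(2\le l<L).
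\]
Summing squares and then using \eqref{eq:cs}, we obtain
\[
Y\le Ms_{L-1}\le M\|\Delta\|\,Y+M\sum_l\|e^l\|\le\tfrac12Y+M\sum_l\|e^l\|.\qedhere
\]
\end{proof}

\section{Proofs of theorems for MLP}

\subsection{The Jacobian near initialization}\label{app:jac}

Recall $H$, $A$, and $Q$ from \eqref{eq:HA}. The vector $\partial_\xi H$ stacks the vectors $(\partial_\xi h^l,0)$ for $0\le l<L$.

\begin{lemma}[Jacobian estimate]\label{lem:jac}
Fix an input $x$ and a number $R\ge\|H_0(x)\|$. Then $J_0(x)\xi=A(\xi)H_0(x)$, so $\|J_0(x)\|\le R$. Moreover, if $M\|\Delta\|\le\frac12$ and $2R\|\Delta\|<C_L$, then
\[
\|J_\theta(x)-J_0(x)\|\le6MR\,\|\Delta\| .
\]
\end{lemma}

\begin{proof}
Let $\theta$ satisfy the two conditions.

\emph{Step 1: the activations.}
We have $z^l-z_0^l=W^l(h^{l-1}-h_0^{l-1})+\Delta^l\bar h_0^{l-1}$, and $\sigma$ is $1$-Lipschitz. So Lemma~\ref{lem:stable} applies to $y^l=h^l-h_0^l$ and $e^l=\Delta^l\bar h_0^{l-1}$. Together with \eqref{eq:cs}, it gives
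\begin{equation}\label{eq:H}
\|H-H_0\|\le2MR\|\Delta\|\le R,\qquad\text{hence}\qquad\|H\|\le2R .
\end{equation}
By \eqref{eq:chain}, the lemma also applies to $y^l=\partial_\xi h^l$ and $e^l=\xi^l\bar h^{l-1}$, and gives
\begin{equation}\label{eq:dH}
\|\partial_\xi H\|\le2M\|H\|\,\|\xi\|\le4MR\|\xi\| .
\end{equation}

\emph{Step 2: the readout identity.}
By \eqref{eq:init},
\[
Qz^1=C_L\one+Q\Delta^1\bar h^0,\qquad Qz^l=Qh^{l-1}+Q\Delta^l\bar h^{l-1}\quad(2\le l<L).
\]
Also $\sum_l\|Q\Delta^l\bar h^{l-1}\|\le2R\|\Delta\|<C_L$ by \eqref{eq:cs} and \eqref{eq:H}. Induction on $l$ therefore shows that, entrywise,
\[
Qh^l=Qz^l=C_L\one+\sum_{j=1}^lQ\Delta^j\bar h^{j-1}>0\qquad(1\le l<L).
\]
The last layer subtracts $C_L\one$ and adds the term $j=L$, so $f_\theta(x)=A(\Delta)H$. Positivity also gives $Q\partial_\xi h^l=Q\partial_\xi z^l$ for $1\le l<L$. Since $QW_0^l=Q$ for $2\le l\le L$, the recursion \eqref{eq:chain} yields
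\[
Q\partial_\xi z^l=Q\partial_\xi z^{l-1}+Q\xi^l\bar h^{l-1}+Q(W^l-W_0^l)\partial_\xi h^{l-1}\qquad(2\le l\le L),
\]
starting from $Q\partial_\xi z^1=Q\xi^1\bar h^0$. Summing over $l$ gives $J_\theta(x)\xi=A(\xi)H+A(\Delta)\partial_\xi H$, which completes the proof of \eqref{eq:readout}.

\emph{Step 3: subtraction.}
The case $\Delta=0$ is $J_0(x)\xi=A(\xi)H_0$. Hence, by \eqref{eq:H} and \eqref{eq:dH},
\[
\|J_\theta(x)\xi-J_0(x)\xi\|\le\|\xi\|\,\|H-H_0\|+\|\Delta\|\,\|\partial_\xi H\|\le6MR\,\|\Delta\|\,\|\xi\|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}\label{app:thm1}

The rows of $A(\xi)$ consist of disjoint sets of coordinates of $\xi$. So Lemma~\ref{lem:jac} gives
\[
J_0(x)J_0(x')^\top=\langle H_0(x),H_0(x')\rangle\, I_{\dout}.
\]
For a positive input, \eqref{eq:init} gives
\begin{equation}\label{eq:h0}
z_0^l=C_L\big(x,\ g^l(x),\ \one\big),\qquad h_0^l=C_L\big(x,\ \sigma(g^l(x)),\ \one\big)\qquad(1\le l<L),
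\end{equation}
where $g^1(x)=(u^1x+v^1)/C_L$ and $g^l(x)=u^lx+v^l/C_L$ for $l\ge2$. Therefore
\begin{equation}\label{eq:gram}
\frac{\langle H_0(x),H_0(x')\rangle}{LC_L^2}
=\frac{L+x^\top x'}{LC_L^2}+\frac1L\sum_{l=1}^{L-1}\Big(x^\top x'+\dout+\sigma(g^l(x))\sigma(g^l(x'))\Big).
\end{equation}
The first fraction on the right tends to $0$, and the term $l=1$ contributes $O(1/L)$ in mean. The processes $g^2,\dots,g^{L-1}$ are independent copies of $g$, so the weak law of large numbers finishes the proof. \qed

\medskip
Formula \eqref{eq:gram} also shows that $C_L\to\infty$ is necessary. If $C_L\le c$ along a subsequence, then along it the right side exceeds the claimed limit by at least $1/(2c^2)$ with probability tending to one.

\subsection{Proof of Theorem~\ref{thm:2}}\label{app:thm2}

Let $R$ be the maximum of $\|H_0\|$ over the inputs $x,x',x_1,\dots,x_N$. By \eqref{eq:init} and \eqref{eq:h0}, we have $\E[M^2]=O(L)$ and $\E[R^2]=O(LC_L^2)$. Fix $\epsilon>0$. By Markov's inequality and the hypothesis, there is a constant $K$ such that, for all large $L$, the event
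\begin{equation}\label{eq:event}
M\le K\sqrt L,\qquad R\le KC_L\sqrt L,\qquad\int_0^T\|\delta_t\|_{\pin}\,dt\le K
\end{equation}
has probability at least $1-\epsilon$. We work on this event, with $L$ so large that $C_L>12K^3$.

Put $\tilde J_\theta=J_\theta/(C_L\sqrt L)$ and $r=\sqrt L\,\|\Delta\|$. At each of the $N+2$ inputs, Lemma~\ref{lem:jac} gives
\begin{equation}\label{eq:ball}
\|\tilde J_0\|\le K,\qquad\text{and}\qquad\|\tilde J_\theta-\tilde J_0\|\le6K^2r\quad\text{whenever }r\le\frac1{6K}.
\end{equation}
In particular $\|\tilde J_\theta\|\le2K$ on this ball, so \eqref{eq:flow} gives $\sqrt L\,\|\partial_t\theta\|\le2K\|\delta_t\|_{\pin}/C_L$ there. If the trajectory stays in the ball during $[0,t]\subset[0,T]$, it follows that
\begin{equation}\label{eq:move}
r(t)\le\frac{2K^2}{C_L}<\frac1{6K}.
\end{equation}
So there is no first time at which the continuous function $r$ reaches $1/(6K)$, and \eqref{eq:move} holds on all of $[0,T]$. Since $\tilde\Theta^L_t(x,x')=\tilde J_{\theta(t)}(x)\tilde J_{\theta(t)}(x')^\top$, we conclude that
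\[
\big\|\tilde\Theta^L_t(x,x')-\tilde\Theta^L_0(x,x')\big\|\le(2K+K)\cdot6K^2r(t)\le\frac{36K^5}{C_L}\qquad(0\le t\le T).
\]
This is the first assertion. The second follows from it and Theorem~\ref{thm:1}. \qed

\subsection{Proof of Theorem~\ref{thm:3}}\label{app:thm3}

Let $F_t=(f_t(x_i))_i$. The flow reads $\partial_tf_t(x)=k(x)(y^\star-F_t)/N$. Evaluating it at the training inputs gives $y^\star-F_t=e^{-tG/N}y^\star$. Integrating in $t$ then gives $f_t(x)=k(x)G^{-1}(I-e^{-tG/N})y^\star$. Finally, $e^{-tG/N}\to0$ because $G$ is positive definite. \qed

\section{Zero-crossing under the original growth condition}

Our proofs do not use this section. It recovers the fact, shown by \citet{LCRN}, that if $C_L/L^2\to\infty$ in Theorem~\ref{thm:2}, then with probability tending to one no hidden pre-activation at the $N+2$ inputs vanishes during $[0,T]$. In that regime, the convention for $\dot\sigma(0)$ is therefore immaterial.

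For $1\le l<L$, write $z^l-z_0^l=W_0^l(h^{l-1}-h_0^{l-1})+\Delta^l\bar h^{l-1}$, where the first term is zero for $l=1$. On the event \eqref{eq:event}, the bounds \eqref{eq:H} and \eqref{eq:move} give
\[
\|z^l-z_0^l\|\le(2M^2+2)R\|\Delta\|\le4M^2R\|\Delta\|\le8K^5L .
\]
By \eqref{eq:h0}, each entry of $z_0^l/C_L$ is either one of finitely many fixed positive numbers or a Gaussian variable of variance at least $\beta^2$. There are $O(L)$ entries in all. For large $L$, the probability that one of them has modulus at most $8K^5L/C_L$ is thus $O(L^2/C_L)$, which tends to $0$. Since $\epsilon$ was arbitrary, the claim follows.

\section{Boundedness hypothesis for the quadratic loss}\label{app:quad}

If $z(t)$ is absolutely continuous, then both $z$ and $\sigma(z)$ have derivative zero almost everywhere on $\{z=0\}$. Hence $\partial_t\sigma(z)=\dot\sigma(z)\partial_tz$ almost everywhere, whatever value is used for $\dot\sigma(0)$; see \citet{BP} for the general principle. Applying this layer by layer gives $\partial_tf_{\theta(t)}=J_{\theta(t)}\partial_t\theta$ almost everywhere. By \eqref{eq:flow},
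\[
\partial_t\mathcal L(f_{\theta(t)})=-LC_L^2\|\partial_t\theta\|^2\le0 .
\]
Since $f_{\theta_0}=0$, we get $\|\delta_t\|_{\pin}=\|f_{\theta(t)}-f^\star\|_{\pin}\le\|f^\star\|_{\pin}$. The integral in Theorem~\ref{thm:2} is thus at most $T\|f^\star\|_{\pin}$. The same argument applies to the CNN.

\section{Proofs of theorems for CNN}\label{app:cnn}

Write each convolution as a matrix acting on vectorized images. This defines a linear map $U$ from CNN parameters to the parameters of an MLP with $\din=m=\dout=d^2$, and $U\theta_0$ has the form \eqref{eq:init}. Every entry of $U\xi$ is zero or a copy of an entry of $\xi$, and each entry of $\xi$ is copied at most $d^2$ times. If $J$ denotes the Jacobian of this MLP, then the Jacobian of the CNN is
\begin{equation}\label{eq:tie}
J^{\mathrm{cnn}}_\theta=S\,J_{U\theta}\,U,\qquad\text{with }\|S\|\le1\text{ and }\|U\|\le d .
\end{equation}
Formula \eqref{eq:h0} holds with $g^1(x)=(u^1*x+v^1\one)/C_L$ and $g^l(x)=u^l*x+v^l\one/C_L$ for $l\ge2$.

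\subsection{Proof of Theorem~\ref{thm:4}}

By Lemma~\ref{lem:jac}, $J_0^{\mathrm{cnn}}\xi=S(A(U\xi)H_0)$. So only the parameters feeding the last channel of a layer have nonzero derivatives. The derivative with respect to the bias of that channel is $1$. Since $S(w*y)=\sum_aw_aS_a(y)$, the derivative with respect to the filter entry of layer $l$ with input channel $c$ and offset $a$ is $S_a$ applied to channel $c$ of $h_0^{l-1}$. By \eqref{eq:h0},
\[
\tilde\Theta^L_0(x,x')=\frac{L+\kappa(x,x')}{LC_L^2}
+\frac1L\sum_{l=1}^{L-1}\Big(\kappa(x,x')+\kappa(\one,\one)+\kappa\big(\sigma(g^l(x)),\sigma(g^l(x'))\big)\Big).
\]
As in Appendix~\ref{app:thm1}, the first fraction and the term $l=1$ vanish in the limit, and the law of large numbers applies to the rest. \qed

\subsection{Proof of Theorem~\ref{thm:5}}

Define $M$ and $R$ as before, for the MLP with parameters $U\theta_0$. Again $\E[M^2]=O(L)$ and $\E[R^2]=O(LC_L^2)$. Let $\Delta$ be the displacement of the CNN parameters. By \eqref{eq:tie} and Lemma~\ref{lem:jac},
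\[
\|J_0^{\mathrm{cnn}}\|\le dR,\qquad\|J_\theta^{\mathrm{cnn}}-J_0^{\mathrm{cnn}}\|\le6(dM)(dR)\|\Delta\|,
\]
provided that $dM\|\Delta\|\le\frac12$ and $2dR\|\Delta\|<C_L$. Choose $K$ so that \eqref{eq:event}, with $dM$ and $dR$ in place of $M$ and $R$, has probability at least $1-\epsilon$ for large $L$. On this event \eqref{eq:ball} holds for the CNN. The rest of Appendix~\ref{app:thm2} uses only \eqref{eq:ball}, the flow \eqref{eq:flow}, and the bound on $\int_0^T\|\delta_t\|_{\pin}\,dt$. It therefore applies unchanged, with Theorem~\ref{thm:4} in place of Theorem~\ref{thm:1}. \qed

\subsection{Proof of Theorem~\ref{thm:6}}

The calculation in Appendix~\ref{app:thm3} holds for any kernel whose matrix $G$ is positive definite. \qed

\end{document}
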